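# Finite-sample bounds with the optimal exponent for estimating active information and testing fine-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz-Pachón and Hössjer estimated the active information of a search algorithm from repeated outcomes, and gave limiting exponential rates for the significance levels of the associated tests of fine-tuning. Their null distribution is known or parametric, and the target probability stays fixed as the sample grows. Here both restrictions are removed for the two-sample problem. For exponential tilting of an unknown null distribution by $d$ specificity functions, an estimator is constructed whose two tails obey Bahadur's information bound at finite sample sizes. The bound has a prefactor $(5N)^{4(d+1)}$, where $N$ is the total sample size, whatever the sample space, the target and the distributions. It therefore applies to targets that are too rare to be observed. In a Gaussian example with null probability $p$ of the target, $p^{-1/4+o(1)}$ observations are necessary and sufficient. It is also shown that the two-sample rate stated by Díaz-Pachón and Hössjer is too large, and the best possible rate is identified.

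**Keywords:** active information; Bahadur bound; exponential tilting; fine-tuning; large deviations; rare events; sample compression

## 1. Introduction

In 1960 Bahadur found that the error probabilities of a consistent estimator cannot vanish arbitrarily fast. Their exponential rate is limited by the Kullback–Leibler divergence to the closest distribution under which the error would have been the right answer [1]. Several decades later the No Free Lunch Theorems [2] placed a limit on search: averaged over all problems, no algorithm outperforms a blind one. Dembski and Marks [3] proposed to measure the knowledge that lets an algorithm do better on a particular problem by its active information (actinfo),

$$
I^+=I^+(Q,P_0)=\log\frac{Q(A)}{P_0(A)}. \tag{1}
$$

Here $A$ is the target, $Q$ is the distribution of the algorithm's outcome, and $P_0$ is that of an uninformed search. This article concerns how closely an estimator of (1) can approach Bahadur's limit with a finite amount of data.

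### 1.1. Testing for fine-tuning

Díaz-Pachón and Hössjer [4] test $H_0:Q=P_0$ by declaring fine-tuning (FT) when an estimate of $I^+$ reaches a threshold $I_{\min}$. Their Propositions 4–7 give the asymptotic normality of such estimates and the exponential rate of the significance level. Proposition 7 treats a parametric null distribution $P_{0\xi}$ and two independent i.i.d. samples

$$
X_1,\dots,X_n\sim Q,\qquad X_{01},\dots,X_{0n_0}\sim P_0, \tag{2}
$$

with $n/n_0\to\lambda>0$. These are limit theorems for a fixed $P_0$, and the parametric rates require a scalar tilting parameter. They give no guarantee when $nP_0(A)$ is small, which is the usual situation in FT.

Several related results are known. Kester and Kallenberg [5] proved that maximum likelihood attains Bahadur's bound asymptotically in finite-dimensional exponential families with a convex parameter space. Golubev and Spokoiny [6] obtained exponential bounds for parametric minimum contrast estimators.

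Exponential tilting of an unspecified $P_0$ is known as the density ratio model. Its maximum likelihood estimator is computed by logistic regression and is asymptotically normal [7–9]. Zhang and Chen [10] showed that its variance reaches the parametric one when $n/n_0\to0$.

More recently, Ramdas [11] obtained optimal Bahadur slopes for testing the equality of two distributions. Chardon, Pathak and Zhivotovskiy [12] bounded the logistic likelihood ratio in finite samples without assumptions on the design. Their result is the closest in spirit to ours. It controls the conditional distribution of the sample labels given the outcomes, whereas (1) also depends on the infinite-dimensional distribution of the outcomes themselves.

### 1.2. The present article

The main result, Proposition 2, bounds both tails of an estimator of $I^+$ by a universal polynomial times an exponential with Bahadur's exponent. It needs no model for $P_0$, no lower bound on $P_0(A)$ and no compactness, and the tilting parameter may be a vector. To our knowledge, no finite-sample bound with this exponent was available in the density ratio model.

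The proof combines two existing ideas. The first is sample compression [13], in the form of the active constraints of a convex program [14]. The second is Csiszár's inequality between the probability of an event and the divergence of the marginals conditioned on it [15]; see also [16]. The new step uses the likelihood equations to turn those marginals into a pair of distributions *within the model* that has the estimated actinfo.

Section 2 defines the model. Section 3 determines the best possible rate, corrects the rate in Proposition 7 of [4], and presents the estimator and its properties. Section 4 gives examples and Section 5 a discussion. Proofs are collected in Section 6.

## 2. Specificity, target and exponentially tilted pairs

Let $\Omega$ be a measurable space and $f:\Omega\to\mathbb R^d$ a measurable vector of specificity functions. The target $A$ is any measurable set, with a reference state $x_0\in A$. The setting of [4] is

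$$
d=1,\qquad A=\{x:f(x)\ge f(x_0)\}. \tag{3}
$$

Let $\mathcal M$ be the class of all pairs $(Q,P_0)$ of distributions on $\Omega$ such that:

- **(M1)** $dQ/dP_0=e^{g}$, where $g=\alpha+\theta\cdot f$ for some $\alpha\in\mathbb R$ and $\theta\in\mathbb R^d$;
- **(M2)** $|f|$ is integrable under $Q$ and $P_0$;
- **(M3)** $P_0(A\cap\{|f-f(x_0)|<r\})>0$ for every $r>0$.

Condition (M1) describes the equilibrium of the Metropolis–Hastings algorithms of [4]. Condition (M3) says that $x_0$ is a possible outcome. Both $\theta$ and $P_0$ are unknown.

If one only records whether the target was reached, then $\Omega=\{0,1\}$ and $f(x)=x$. In that case every pair with $0<Q(A),P_0(A)<1$ belongs to $\mathcal M$, so the nonparametric setting is included.

Write $D$ for Kullback–Leibler divergence and $\mathrm{kl}(q,p)$ for its Bernoulli version. The true pair is $(Q,P_0)$, and $\Pr$ is the law of the data (2). Another pair $(Q',P')$ gives the data a law $\Pr'$, whose divergence from $\Pr$ is

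$$
\mathcal K(Q',P')=nD(Q'\|Q)+n_0D(P'\|P_0).
$$

For any class $\mathcal N$ of pairs with $P'(A)>0$, put

$$
C^+_\lambda(c;\mathcal N)=\inf\left\{D(Q'\|Q)+\lambda^{-1}D(P'\|P_0):\ (Q',P')\in\mathcal N,\ I^+(Q',P')\ge c\right\}. \tag{4}
$$

Define $C^-_\lambda(c;\mathcal N)$ likewise with $I^+(Q',P')\le c$. The class is omitted when $\mathcal N=\mathcal M$. Both functions are monotone in $c$, and the arguments $c-$ and $c+$ denote one-sided limits.

## 3. Estimation and testing with an unknown null distribution

### 3.1. The best possible rate

The first proposition applies to general classes of pairs, including the parametric ones of [4]. Part (i) is Bahadur's argument [1]. Part (ii) uses neighborhoods of the empirical distribution, in the manner of Hoeffding [17].

**Proposition 1.** *Let $(Q,P_0)\in\mathcal N$ and let $T$ be an estimator of $I^+$.*

*(i) For all sample sizes and every pair $(Q',P')$ with $\Pr'(T\ge c)>0$,*

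$$
\Pr(T\ge c)\ge\exp\left\{-\frac{\mathcal K(Q',P')+\log2}{\Pr'(T\ge c)}\right\}. \tag{5}
$$

*Hence, if $n/n_0\to\lambda\in(0,\infty)$ and $T$ is consistent on $\mathcal N$,*

$$
\limsup -\tfrac1n\log\Pr(T\ge c)\le C^+_\lambda(c+;\mathcal N).
$$

*The same holds for the event $T\le c$, with $C^-_\lambda(c-;\mathcal N)$.*

*(ii) Let $\Omega$ be Polish and $n/n_0\to\lambda\in(0,\infty)$. Suppose that $\mathcal N$ is compact in total variation, or consists of all pairs whose null distribution lies in such a compact set. Then there is an estimator $\tilde T$ such that, for every pair in $\mathcal N$ and every $c$,*

$$
\liminf -\tfrac1n\log\Pr(\tilde T\ge c)\ge C^+_\lambda(c-;\mathcal N).
$$

*Moreover, $\Pr(\tilde T=T)\to1$ at every pair where $T-I^+=O_p(n^{-1/2})$.*

Thus the estimators of [4] can be modified to have the best significance rate without changing their limiting distributions.

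**Remark 1.** Proposition 7 of [4] states that the two-sample test has the same rate as when $P_0$ is known. For the nonparametric test this rate is $\mathrm{kl}(e^cp,p)$, where $p=P_0(A)$ and $0<c=I_{\min}<-\log p$. In general no consistent estimator achieves it.

To see this, suppose the null family contains a path $P_s$ with $P_s(A)=p-s$ and $D(P_s\|P_0)=O(s^2)$. This holds in smooth families where the target probability has a nonzero gradient. Reweight $P_0$ on $A$ and $A^c$ to obtain $Q_s$ with $Q_s(A)=e^c(p-s/2)$. Then $I^+(Q_s,P_s)>c$. Under $H_0$ and for small $s>0$,

$$
C^+_\lambda(c+;\mathcal N)\le \mathrm{kl}\big(e^c(p-s/2),p\big)+O(s^2)<\mathrm{kl}(e^cp,p).
$$

The argument in [4] replaces the estimated nuisance parameter by its limit, although its deviations contribute on the same exponential scale. The asymptotic normality statement there is not affected.

### 3.2. A semiparametric estimator and test

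Put $N=n+n_0$ and list the pooled observations as $Z_1,\dots,Z_N$. Give them labels $y_j=1$ for the first sample and $y_j=0$ for the second. Let $Z_0=x_0$, $v(x)=(1,f(x))$, $v_j=v(Z_j)$ and $\sigma(u)=1/(1+e^{-u})$. For $p\in[0,1]$ write $p^{[1]}=p$ and $p^{[0]}=1-p$. The estimator is computed in three steps.

**Fit.** The logistic log likelihood is

$$
\ell(b)=\sum_{j=1}^N\log\sigma(b\cdot v_j)^{[y_j]},\qquad b\in\mathbb R^{d+1}.
$$

For $i=1,2,\dots$ let $b_i$ maximize $\ell(b)-|b|^2/(2i)$. Let $(\hat\pi_0,\dots,\hat\pi_N)$ be the lexicographically largest limit point of $(\sigma(b_i\cdot v_j))_{j=0}^N$. These are the ordinary fitted probabilities when $\ell$ has a unique maximizer. The definition also covers separated and degenerate data.

**Anchors.** Consider the grid

$$
G=\{i/(2N):\ i\in\mathbb Z,\ |i|\le2N^3+1\}.
$$

Let $u_j^-$ and $u_j^+$ be the nearest grid points strictly below and strictly above $\operatorname{logit}\hat\pi_j\in[-\infty,\infty]$. They are taken to be $-\infty$ and $+\infty$, respectively, if there is no such point. The polyhedron

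$$
\{b:\ u_j^-\le b\cdot v_j\le u_j^+,\ j=0,\dots,N\} \tag{6}
$$

is nonempty, since it contains $b_i$ for suitable large $i$. Let $\check b$ be its point of smallest norm. Among the indices with an active constraint at $\check b$, let $J$ be the lexicographically first subset whose vectors $v_j$ form a basis for the span of all the active vectors. The elements of $J$ are called anchors, and there are at most $d+1$ of them.

**Average.** Let $B=\{j\ge1:\ j\notin J,\ Z_j\in A\}$, or $B=\{0\}$ if this set is empty. Define

$$
\hat I^+=\operatorname{logit}\Big(\frac1{|B|}\sum_{j\in B}\hat\pi_j\Big)-\log\frac n{n_0}. \tag{7}
$$

The FT test rejects $H_0$ when $\hat I^+\ge I_{\min}$.

If the average were taken over all observations in $A$, then (7) would be the semiparametric maximum likelihood estimator of [7–9]. The modification leaves out at most $d+1$ terms, and falls back on $x_0$ when no term remains.

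### 3.3. Finite samples

The following is the main result.

**Proposition 2.** *Let $(Q,P_0)\in\mathcal M$ and $\min(n,n_0)>2d+8$, and put*

$$
\varepsilon=\frac{2d+8}{\min(n,n_0)},\qquad K=(5N)^{4(d+1)},\qquad R=e^{-N^2}\int|g|\,d(nQ+n_0P_0).
$$

*Then, for every $|c|\le N$,*

$$
\Pr(\hat I^+\ge c)\le K\exp\left\{-(1-\varepsilon)\,n\,C^+_{n/n_0}(c-\varepsilon)\right\}+R, \tag{8}
$$

$$
\Pr(\hat I^+\le c)\le K\exp\left\{-(1-\varepsilon)\,n\,C^-_{n/n_0}(c+\varepsilon)\right\}+R. \tag{9}
$$

**Remark 2.** Under $H_0$ one has $R=0$, and (8) with $c=I_{\min}$ bounds the significance level. Under the alternative, (9) bounds the probability of missing FT. The numbers $K$ and $\varepsilon$ involve only $n$, $n_0$ and $d$. Hence $\Omega$, $f$, $A$, $P_0$ and $\theta$ may all vary with the sample size. Under $H_0$, for instance, $P_0(A)$ may tend to zero at any speed.

This uniformity yields a statement about the accuracy that is possible at each individual pair. Following the idea of Donoho and Liu [18], define the modulus

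$$
\omega(t)=\sup\left\{|I^+(Q',P')-I^+|:\ (Q',P')\in\mathcal M,\ \mathcal K(Q',P')\le t\right\}.
$$

**Proposition 3.** *Under the assumptions of Proposition 2, let $t>0$.*

*(i) If $\omega(t)+\varepsilon<r\le N-|I^+|$, then*

$$
\Pr(|\hat I^+-I^+|\ge r)\le2Ke^{-(1-\varepsilon)t}+2R.
$$

*(ii) If $r<\omega(t)/2$, there is a pair $(Q',P')\in\mathcal M$ such that every estimator errs by more than $r$ with probability at least $e^{-t}/4$, under either $(Q,P_0)$ or $(Q',P')$.*

So $\hat I^+$ nearly matches an estimator that is told that the truth is one of two given pairs. Apart from $\varepsilon$ and $R$, the loss is a factor 2 in accuracy and an additive $O(d\log N)$ in $t$.

### 3.4. Large samples

For a fixed pair, both kinds of conclusion in [4] are now obtained without a model for $P_0$. Write $q=Q(A)$ and $p=P_0(A)$.

**Proposition 4.** *Fix $(Q,P_0)\in\mathcal M$ and let $n,n_0\to\infty$.*

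*(i) If $n/n_0\to\lambda\in(0,\infty)$, then $\hat I^+$ is consistent. At every continuity point $c$ of $C_\lambda^+$, and hence for all but countably many $c$,*

$$
-\tfrac1n\log\Pr(\hat I^+\ge c)\to C^+_\lambda(c).
$$

*The same holds for the lower tail with $C^-_\lambda$.*

*(ii) Assume (3) with $f$ bounded, $Q=P_0$ and $0<c<-\log p$. Let $P_{\theta_c}$ be the tilt of $P_0$ with $P_{\theta_c}(A)=e^cp$. If $n/n_0\to0$ and $\log n_0=o(n)$, then*

$$
-\tfrac1n\log\Pr(\hat I^+\ge c)\to D(P_{\theta_c}\|P_0).
$$

*(iii) Suppose that $n/n_0\to\lambda\in(0,\infty)$, that $f$ has finite second moments under $Q$ and $P_0$, and that its covariance matrix under $P_0$ is nonsingular. Then $\sqrt n(\hat I^+-I^+)$ converges in distribution to $N(0,V)$, where*

$$
V=\frac{1-q}q+\lambda\frac{1-p}p-\Big(\frac1q+\frac\lambda p\Big)^2\min_{b}\int\frac{(1_A-b\cdot v)^2}{1+\lambda e^{g}}\,dQ. \tag{10}
$$

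**Remark 3.** The limit in (ii) is the rate for a known null distribution in Proposition 5 of [4], and for $f=1_A$ it is the rate in their Proposition 4. A sufficiently large null sample therefore replaces all knowledge of $P_0$. Part (iii) is essentially the classical limit theorem [8,9]. It shows that omitting the anchors costs nothing to first order. The first two terms of (10) are the variance of the estimator that only counts visits to $A$.

## 4. Examples

**Example 1 (Functional proteins).** Suppose only functionality is recorded, so that $\Omega=\{0,1\}$. Let $p=0.01$, $n=n_0$ and $I_{\min}=\log50$. The rate stated in Proposition 7 of [4] is $\mathrm{kl}(0.5,0.01)\approx1.61$.

However, that test rejects whenever the null sample has exactly one functional outcome and the first sample has at least 50. Under $H_0$ this event has probability $0.99^{\,n+o(n)}$. The actual rate is therefore at most $0.0101$.

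**Example 2 (Student test scores).** Let scores follow $P_0=N(0,1)$ without preparation and $Q=N(\theta,1)$ with it. Let $f(x)=x$, and let the pass mark be $x_0=\theta$. The statistician knows only that the pair is in $\mathcal M$. As $\theta\to\infty$, both $I^+$ and $-\log p$ equal $\theta^2/2+O(\log\theta)$. With $n=n_0$, the following is proved in Section 6.

- If $n\ge e^{(1/8+\eta)\theta^2}$ for a fixed $\eta>0$, then $\hat I^+-I^+\to0$ in probability.
- If $n\le e^{\theta^2/8}$, the data are asymptotically indistinguishable from those of another pair in $\mathcal M$ whose actinfo is at least $\theta^2$.

The critical sample size is thus $p^{-1/4+o(1)}$. Counting visits to $A$ needs a null sample of order $p^{-1}$.

**Example 3 (Molecular machines).** As in [4], let $\Omega=\{0,1\}^L$ record which of $L$ parts work. Let $f(x)$ be the fraction of working parts and $A=\{x_0\}=\{(1,\dots,1)\}$. Suppose that, unknown to the statistician, $P_0$ is uniform and $\theta=\sqrt L$. Then $p=2^{-L}$ and $I^+=\sqrt L/2-1/8+o(1)$.

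If $L\to\infty$, $n=n_0$ and $n/(L\log L)\to\infty$, then $\hat I^+-I^+\to0$ in probability (see Section 6). When $n$ is polynomial in $L$, this happens although, with probability tending to one, neither sample contains a fully working machine.

## 5. Discussion

The limit theorems for the two-sample problem have been replaced by an inequality that holds at finite sample sizes, for an arbitrary null distribution, and with the exponent that (5) shows to be unimprovable. Its uniformity is what makes rare targets accessible. Three questions remain.

The first concerns the prefactor $K$. It has not been optimized, and it is too large for numerical use in small samples. The logistic likelihood ratio itself needs a term of order $d\log(N/d)$ in the worst case when $d\ge2$ [12]. We do not know whether every estimator of $I^+$ needs such a term, nor whether the anchors must be omitted.

The second concerns parametric knowledge of $P_0$. Proposition 2 remains valid when such knowledge is available but does not use it, and the exponent (4) can be larger for a smaller class. For such classes only the asymptotic Proposition 1(ii) has been proved here.

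The third concerns algorithms that have not reached equilibrium, for which (M1) generally fails. The significance bound is unaffected, since (M1) holds under $H_0$. The bounds under the alternative then apply only after the outcomes are reduced to $1_A$.

## 6. Proofs

**Proof of Proposition 1.** (i) For $E=\{T\ge c\}$, the data processing inequality gives

$$
\mathcal K(Q',P')\ge\mathrm{kl}(\Pr{}'(E),\Pr(E))\ge-\Pr{}'(E)\log\Pr(E)-\log2,
$$

which is (5). If $(Q',P')\in\mathcal N$ and $I^+(Q',P')>c$, consistency gives $\Pr'(E)\to1$. Now take the infimum over such pairs. The lower tail is treated in the same way.

(ii) Let $A_1=A,A_2,\dots$ enumerate a countable algebra that generates the Borel sets. Metrize pairs by

$$
\rho=\sum_i2^{-i}\big(|Q'(A_i)-Q''(A_i)|+|P'(A_i)-P''(A_i)|\big).
$$

Let $U$ be the supremum of the actinfo over the pairs in $\mathcal N$ at distance less than $n^{-1/3}$ from the pair of empirical distributions, with $\sup\emptyset=-\infty$. Put $\tilde T=\min(T,U+n^{-1/3})$.

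The true pair is at distance $O_p(n^{-1/2})$ from the empirical pair, so $\Pr(U\ge I^+)\to1$. This proves the last assertion.

For $c'<c$, the set $F=\{(Q',P')\in\mathcal N:Q'(A)\ge e^{c'}P'(A)\}$ is $\rho$-closed. For large $n$, the event $\tilde T\ge c$ places the empirical pair within $n^{-1/3}$ of $F$. By independence and Sanov's theorem for setwise convergence [19, Section 6.2], the empirical pair satisfies a large deviation principle in $\rho$ with the good rate function $D(Q'\|Q)+\lambda^{-1}D(P'\|P_0)$. The infimum of a good rate function over the closed $\delta$-neighborhood of a closed set tends to its infimum over that set as $\delta\to0$ [19, Lemma 4.1.6]. The lower limit is therefore at least $C^+_\lambda(c';\mathcal N)$. Let $c'\uparrow c$. ∎

**Proof of Proposition 2.** Put $k=d+1$, $h=1/N$, $\tau=e^{-N^2}$ and $n_*=\min(n,n_0)$. Note that $N\ge22$. Let $\mu_1=nQ$, $\mu_0=n_0P_0$ and $\mu=\mu_0+\mu_1$. By (M1),

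$$
d\mu_y=\pi^{[y]}\,d\mu,\qquad\text{where }\ \pi=\sigma\big(g+\log(n/n_0)\big)=\sigma(\beta\cdot v)
$$

for some $\beta\in\mathbb R^k$. Write $\check\pi=\sigma(\check b\cdot v)$, $\pi_j=\pi(Z_j)$, $\check\pi_j=\check\pi(Z_j)$ and $S=\{1,\dots,N\}\setminus J$. For finite measures let $D(\nu\|\mu)=\int\log(d\nu/d\mu)\,d\nu$. Since $x\log x\ge x-1$,

$$
D(\nu\|\mu)\ge\nu(\Omega)-\mu(\Omega). \tag{11}
$$

By Markov's inequality, the event

$$
\sum_{j=1}^N|g(Z_j)|\le1/\tau \tag{12}
$$

fails with probability at most $R$. To prove (8), it remains to bound the probability that (12) holds and $\hat I^+\ge c$.

*Step 1: properties of the fit.* Comparison with $b=0$ gives $\ell(b_i)\ge-N\log2$ and $|b_i|^2\le2iN\log2$. The likelihood equations are

$$
\sum_{j=1}^N\big(y_j-\sigma(b_i\cdot v_j)\big)v_j=b_i/i,
$$

and their right side tends to zero. Consequently

$$
\sum_{j=1}^N\hat\pi_j=n,\qquad \hat\pi_j^{[y_j]}\ge2^{-N}>\tau\quad(1\le j\le N). \tag{13}
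$$

For $a=\sigma(u)$ and $a'=\sigma(u')$ there is the identity

$$
\log\frac{a'^{[y]}}{a^{[y]}}-\mathrm{kl}(a',a)=(y-a')(u'-u).
$$

Apply it with $u=\beta\cdot v_j$, $u'=b_i\cdot v_j$ and $y=y_j$, and sum over $j$. By the likelihood equations the sum equals $b_i\cdot(b_i-\beta)/i$, which is at least $-|\beta|^2/(4i)$. Passing to the limit gives

$$
\sum_{j=1}^N\log\frac{\hat\pi_j^{[y_j]}}{\pi_j^{[y_j]}}\ge\sum_{j=1}^N\mathrm{kl}(\hat\pi_j,\pi_j).
$$

For the anchors, use $\hat\pi_j^{[y_j]}\le1$ and $\mathrm{kl}\ge0$. This yields

$$
\sum_{j\in S}\log\frac{\hat\pi_j^{[y_j]}}{\pi_j^{[y_j]}}\ge\sum_{j\in S}\mathrm{kl}(\hat\pi_j,\pi_j)-W,\qquad W=\sum_{j\in J\setminus\{0\}}\log\frac1{\pi_j^{[y_j]}}. \tag{14}
$$

*Step 2: replacing $\hat\pi$ by $\check\pi$.* The logits of $\hat\pi_j$ and $\check\pi_j$ both lie in $[u_j^-,u_j^+]$. This interval either has length at most $h$, or is contained in $[N^2,\infty]$ or $[-\infty,-N^2]$. Hence, for $y=0,1$,

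$$
\check\pi_j^{[y]}\le\max\big(e^h\hat\pi_j^{[y]},\tau\big),\qquad \hat\pi_j^{[y]}\le\max\big(e^h\check\pi_j^{[y]},\tau\big),\qquad|\check\pi_j-\hat\pi_j|\le h. \tag{15}
$$

Let $H$ be the binary entropy. The derivative of $H(\sigma(u))$ is at most $|u|e^{-|u|}$ in absolute value, so also $|H(\check\pi_j)-H(\hat\pi_j)|\le h$. Next,

$$
\mathrm{kl}(a,\pi_j)+H(a)=\sum_ya^{[y]}\log\frac1{\pi_j^{[y]}},\qquad \sum_y\log\frac1{\pi_j^{[y]}}\le|g(Z_j)|+\log N+2.
$$

Combine these with (15), $(e^h-1)\log2\le h$ and $\tau(\log N+2)\le h$. The result is

$$
\mathrm{kl}(\check\pi_j,\pi_j)\le e^h\,\mathrm{kl}(\hat\pi_j,\pi_j)+3h+\tau|g(Z_j)|.
$$

Under (12), the last two terms sum to at most 4 over $j\in S$. Moreover, (13) and (15) give $\check\pi_j^{[y_j]}\ge e^{-h}\hat\pi_j^{[y_j]}$. Thus (14) implies

$$
\sum_{j\in S}\log\frac{\check\pi_j^{[y_j]}}{\pi_j^{[y_j]}}\ge e^{-h}\sum_{j\in S}\mathrm{kl}(\check\pi_j,\pi_j)-W-5. \tag{16}
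$$

From (13), (15) and $|J|\le k$ it also follows that

$$
n-k-1\le\sum_{j\in S}\check\pi_j\le n+1,\qquad n_0-k-1\le\sum_{j\in S}(1-\check\pi_j)\le n_0+1. \tag{17}
$$

Finally, put $u=c+\log(n/n_0)$. Since $|u|\le N+\log N$, we have $\tau\le\frac h2\sigma(\pm u)$. If $\hat I^+\ge c$, the average of $\hat\pi_j$ over $B$ is at least $\sigma(u)$. By (15), the average of $\check\pi_j$ is then at least $e^{-2h}\sigma(u)$, and that of $1-\check\pi_j$ is at most $e^{2h}\sigma(-u)$. Hence

$$
\frac1{|B|}\sum_{j\in B}\check\pi_j\ge\gamma:=\sigma(u-4h). \tag{18}
$$

*Step 3: conditioning on the anchors.* The vector $\check b$ lies in the span of the active $v_j$. Otherwise its component orthogonal to that span could be shortened without leaving (6). Therefore $\check b$ is determined by the anchor observations $(Z_j)_{j\in J}$ and the values $s_j=\check b\cdot v_j\in G$, $j\in J$.

Fix an index set $J$, grid values $(s_j)_{j\in J}$, and values of the anchor observations. This fixes $S$, $W$ and the function $\check\pi$. Let $E$ be the set of values of $(Z_j)_{j\in S}$ for which the procedure returns these anchors and grid values, (12) holds, and $\hat I^+\ge c$. Write $\Pr(E)$ for its probability under the product law of $(Z_j)_{j\in S}$. We claim that

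$$
\Pr(E)\le e^{W+k+5}\exp\left\{-(1-\varepsilon)\,n\,C^+_{n/n_0}(c-\varepsilon)\right\}. \tag{19}
$$

Assume $\Pr(E)>0$ and define the finite measures

$$
\nu_y=\sum_{j\in S:\,y_j=y}\Pr(Z_j\in\cdot\mid E),\qquad\nu=\nu_0+\nu_1.
$$

They satisfy $\nu_y\le\mu_y/\Pr(E)$. Together with (M2), this makes all the integrals below finite.

The conditional law given $E$ has divergence $-\log\Pr(E)$ from the product law. Divergence from a product measure is at least the sum of the marginal divergences. Using convexity within each sample, and the fact that $S$ contains at most $n$ and $n_0$ members of the two samples, we obtain Csiszár's inequality in the form

$$
-\log\Pr(E)\ge\sum_yD(\nu_y\|\mu_y).
$$

The right side equals

$$
\sum_yD(\nu_y\|\check\pi^{[y]}\nu)+D(\nu\|\mu)+\sum_y\int\log\frac{\check\pi^{[y]}}{\pi^{[y]}}\,d\nu_y.
$$

The first sum is nonnegative by (11). The last sum is the conditional expectation, given $E$, of the left side of (16). It is therefore at least $e^{-h}\int\mathrm{kl}(\check\pi,\pi)\,d\nu-W-5$. Also $D(\nu\|\mu)+k\ge0$ by (11). Consequently

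$$
\begin{aligned}
-\log\Pr(E)+W+k+5&\ge e^{-h}\Big[k+D(\nu\|\mu)+\int\mathrm{kl}(\check\pi,\pi)\,d\nu\Big]\\
&=e^{-h}\Big[k+\sum_yD(\check\pi^{[y]}\nu\|\mu_y)\Big].
\end{aligned} \tag{20}
$$

Let $m_y=\int\check\pi^{[y]}d\nu$, and define the probability measures

$$
Q'=\check\pi\nu/m_1,\qquad P'=(1-\check\pi)\nu/m_0.
$$

The last bracket in (20) equals

$$
m_1D(Q'\|Q)+m_0D(P'\|P_0)+\Big(k+m_1\log\frac{m_1}n+m_0\log\frac{m_0}{n_0}\Big).
$$

The term in parentheses is at least $k+m_0+m_1-N\ge0$. Taking conditional expectations shows that $m_1$ and $m_0$ satisfy the bounds in (17). Hence $e^{-h}m_1\ge m_1-1\ge(1-\varepsilon)n$, and likewise $e^{-h}m_0\ge(1-\varepsilon)n_0$. This proves

$$
-\log\Pr(E)+W+k+5\ge(1-\varepsilon)\,\mathcal K(Q',P'). \tag{21}
$$

*Step 4: a pair in the model with large actinfo.* The pair $(Q',P')$ satisfies (M1), since $\check\pi/(1-\check\pi)=e^{\check b\cdot v}$. It also satisfies (M2). A small perturbation ensures (M3).

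Let $\chi_r$ be $P_0$ conditioned on $A\cap\{|f-f(x_0)|<r\}$. For $\delta>0$, define $(Q_\delta,P_\delta)$ in the same way as $(Q',P')$, with $\nu^\delta=\nu+\delta\chi_r$ in place of $\nu$. Then $(Q_\delta,P_\delta)\in\mathcal M$. The added components have bounded densities with respect to both $Q$ and $P_0$. Convexity of $D$ therefore gives, for fixed $r$,

$$
\limsup_{\delta\to0}\mathcal K(Q_\delta,P_\delta)\le\mathcal K(Q',P'). \tag{22}
$$

Furthermore, as $\delta\to0$,

$$
I^+(Q_\delta,P_\delta)=\operatorname{logit}\frac{\int_A\check\pi\,d\nu^\delta}{\nu^\delta(A)}-\log\frac{m_1}{m_0}+o(1). \tag{23}
$$

By (17) and $(k+1)/n_*<1/2$,

$$
\Big|\log\frac{m_1}{m_0}-\log\frac n{n_0}\Big|\le\frac{2d+5}{n_*}.
$$

On $E$ we have $\sum_{j\in S}1_A(Z_j)(\check\pi_j-\gamma)\ge0$. This follows from (18) when $B\ne\{0\}$, and the sum is zero otherwise. Hence $\int_A(\check\pi-\gamma)\,d\nu\ge0$. There are two cases.

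- If $\nu(A)>0$, the fraction in (23) has a limit of at least $\gamma$ as $\delta\to0$.
- If $\nu(A)=0$, then $B=\{0\}$ almost surely on $E$, so $\check\pi(x_0)\ge\gamma$ by (18). The fraction equals $\int\check\pi\,d\chi_r$, which tends to $\check\pi(x_0)$ as $r\to0$.

Since $4h+(2d+5)/n_*\le(2d+7)/n_*<\varepsilon$, in either case $r$ can be chosen so that $I^+(Q_\delta,P_\delta)\ge c-\varepsilon$ for all small $\delta$. By (4) and (22),

$$
\mathcal K(Q',P')\ge n\,C^+_{n/n_0}(c-\varepsilon).
$$

Together with (21), this proves (19).

*Step 5: summing over the anchors.* Put $w_0=1$, and for $j\ge1$ let $w_j$ be the expectation of $1/\pi_j^{[y_j]}$. Since $d\mu_y=\pi^{[y]}d\mu$, this equals $N/n$ in the first sample and $N/n_0$ in the second. Thus $\sum_{j=0}^Nw_j=2N+1$.

For a fixed index set $J$, the integral of $e^W$ over the anchor observations is $\prod_{j\in J}w_j$. Integrate (19), and sum over $J$ and the grid values. Since $|G|=4N^3+3$ and $k\ge2$, the factor in front of the exponential is at most

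$$
e^{k+5}\sum_{|J|\le k}|G|^{|J|}\prod_{j\in J}w_j\le e^{k+5}\big(1+|G|(2N+1)\big)^k\le e^5(9eN^4)^k\le(5N)^{4k}.
$$

This proves (8).

For (9), the argument leading to (18) shows that the average of $\check\pi_j$ over $B$ is at most $\sigma(u+4h)$. Step 4 then gives $I^+(Q_\delta,P_\delta)\le c+\varepsilon$, and the other steps are unchanged. ∎

**Proof of Proposition 3.** (i) Every pair in $\mathcal M$ whose actinfo differs from $I^+$ by at least $r-\varepsilon$ has $\mathcal K>t$. Apply (8) with $c=I^++r$ and (9) with $c=I^+-r$.

(ii) Choose a pair with $\mathcal K\le t$ whose actinfo differs from $I^+$ by more than $2r$. The Bretagnolle–Huber inequality [20] states that $\Pr(E)+\Pr'(E^c)\ge e^{-\mathcal K}/2$ for every event $E$. For an estimator $T$, apply it to $E=\{|T-I^+|>r\}$. ∎

**Proof of Proposition 4.** For a fixed pair, $R=O(Ne^{-N^2})$. By Pinsker's inequality, $D(Q'\|Q)+D(P'\|P_0)$ is bounded away from zero over pairs whose actinfo differs from $I^+$ by at least a fixed amount. Proposition 2 therefore gives consistency on $\mathcal M$ whenever $\log N=o(\min(n,n_0))$.

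(i) We have $C^\pm_{n/n_0}\ge\min(1,\lambda n_0/n)\,C^\pm_\lambda$. So (8) shows that the lower limit of the rate is at least $C^+_\lambda(c-)$. By Proposition 1(i), the upper limit is at most $C^+_\lambda(c+)$. The lower tail is analogous.

(ii) Put $C_0=D(P_{\theta_c}\|P_0)$. Apply (5) to $(P_\theta,P_0)$ with $\theta>\theta_c$, and let $\theta\downarrow\theta_c$. This bounds the upper limit by $C_0$.

For the lower limit, choose pairs $(Q_n',P_n')$ that attain the infimum $C^+_{n/n_0}(c-\varepsilon)$ to within $1/n$. This infimum is at most $C_0$, so $P_n'\to P_0$ in total variation. Write $P'_{n,\theta}$ for the tilts of $P'_n$, with $Q_n'=P'_{n,\theta_n}$.

Fix $\theta<\theta_c$. Since $f$ is bounded, $I^+(P'_{n,\theta},P_n')\to I^+(P_\theta,P_0)<c$. Both the target probability and the mean of $f$ are nondecreasing in the tilting parameter. Hence $\theta_n>\theta$ for large $n$, and the variational inequality for $D$ gives

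$$
D(Q_n'\|P_0)\ge\theta_c\int f\,dP'_{n,\theta}-\log\int e^{\theta_cf}dP_0.
$$

The right side tends to $C_0$ when $n\to\infty$ and then $\theta\uparrow\theta_c$. Now apply (8).

(iii) Keep the notation $\pi$ and $\beta$ from the proof of Proposition 2. With probability tending to one, $\ell$ has a unique maximizer $\hat b$. It has the standard expansion

$$
\hat b-\beta=\Big(n\int(1-\pi)vv^T\,dQ\Big)^{-1}\sum_{j=1}^N(y_j-\pi_j)v_j+o_p(n^{-1/2}).
$$

See [8,9]; second moments suffice by the convexity argument of [21].

Let $\psi$ be the residual of the projection of $1_A$ on the components of $v$ in $L^2((1-\pi)Q)$. Put

$$
\Gamma=\int\psi^2(1-\pi)\,dQ,\qquad U=\sum_{j=1}^N\psi(Z_j)(y_j-\pi_j).
$$

A Taylor expansion gives

$$
\sum_{j=1}^N1_A(Z_j)\hat\pi_j=\sum_{j=1}^N1_A(Z_j)y_j-U+o_p(\sqrt n).
$$

Omitting the anchors changes this sum, and the corresponding sum of $1-\hat\pi_j$, by at most $d+1$. Let $\hat q$ and $\hat p$ be the fractions of the two samples in $A$, and put $\kappa=1/q+n/(n_0p)$. Then

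$$
\hat I^+-I^+=\frac{\hat q}q-\frac{\hat p}p-\frac{\kappa U}n+o_p(n^{-1/2}).
$$

The identity $n_0\pi\,dP_0=n(1-\pi)\,dQ$ and the orthogonality of $\psi$ to $v$ show that $U$ has mean zero and variance $n\Gamma$. They also show that its covariance with $\hat q/q-\hat p/p$ is $\kappa\Gamma$. The central limit theorem now gives (10). ∎

**Details from Examples 2 and 3.** Let $d=1$ and $\theta\ne0$. Any pair $(Q',P')\in\mathcal M$ has a log density ratio of the form $g'=a+bg$. Put

$$
\Delta=D(Q'\|Q)+D(P'\|P_0),\qquad w=\min_\pm\,(Q+P_0)\big(\pm g\in[\tfrac12,1]\big).
$$

We first show that

$$
w\,\min(1,|a|+|b-1|)^2\le400\,\Delta. \tag{24}
$$

At each point, regard the square roots of the densities of $(P_0,Q)$ and of $(P',Q')$ as two vectors in the plane. They lie on rays with angles $\phi$ and $\phi'$, where $\sin^2\phi=\sigma(g)$ and $\sin^2\phi'=\sigma(g')$. Their distance is at least the length of the first vector times $|\sin(\phi-\phi')|$, and $|\sin(\phi-\phi')|\ge|\sigma(g)-\sigma(g')|$. Squared Hellinger distance is at most Kullback–Leibler divergence, so

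$$
\int\big(\sigma(g)-\sigma(g')\big)^2\,d(Q+P_0)\le\Delta.
$$

If $|g|\le1$, then $|\sigma(g)-\sigma(g')|\ge\min(1,|g-g'|)/10$. On one of the two sets that define $w$, the terms $a$ and $(b-1)g$ have the same sign, so $|g-g'|\ge(|a|+|b-1|)/2$ there. This proves (24).

In both examples take $t=2\log K=O(\log n)$. Under the stated sufficient conditions, $\varepsilon\to0$, $R\to0$ and $I^+=o(N)$. By Proposition 3(i), it is enough to show that $\omega(t)\to0$. So consider pairs with $\Delta\le t/n$.

*Example 2, sufficiency.* Here $g(x)=\theta(x-\theta/2)$, and $w$ is at least a constant times $e^{-\theta^2/8}/\theta$. By (24) and Pinsker's inequality, both $|a|+|b-1|$ and the total variation distance between $Q'$ and $Q$ are exponentially small in $\theta^2$.

On $A$ the function $z=g-\theta^2/2$ is nonnegative, and

$$
e^{\theta^2/2}P'(A)=e^{-a-(b-1)\theta^2/2}\int_Ae^{-bz}\,dQ'.
$$

For $b\ge1/2$ we have $\sup_{z\ge0}|e^{-bz}-e^{-z}|\le|b-1|$. Also, $\int_Ae^{-z}dQ=e^{\theta^2/2}P_0(A)$ is of order $1/\theta$. Hence $P'(A)/P_0(A)\to1$ and $Q'(A)/Q(A)\to1$ uniformly over the pairs considered, and $\omega(t)\to0$.

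*Example 2, necessity.* Take

$$
Q'=\sigma(2g)(Q+P_0),\qquad P'=\sigma(-2g)(Q+P_0).
$$

These are probability measures, because $g$ is symmetric under $Q+P_0$. They form a pair in $\mathcal M$ with actinfo at least $\inf_A2g=\theta^2$.

Since $|\sigma(2g)-\sigma(g)|\le\sigma(-|g|)$, their total variation distances from $Q$ and $P_0$, respectively, are at most $\Phi(-\theta/2)=O(e^{-\theta^2/8}/\theta)$. Here $\Phi$ is the standard normal distribution function. If $n\le e^{\theta^2/8}$, the two laws of the data are thus within $O(1/\theta)$ in total variation.

*Example 3.* Here

$$
g=\sqrt L\,(f-\tfrac12)-L\log\cosh\frac1{2\sqrt L}.
$$

Under $P_0$ this converges in distribution to $N(-1/8,1/4)$, so $w$ is bounded away from zero for large $L$. Since $A=\{x_0\}$, we have $I^+=g(x_0)$ and $I^+(Q',P')=a+bI^+$. By (24), $\omega(t)=O(\sqrt{L\log n/n})$, which tends to zero. ∎
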